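# A Strongly Quasi-Polynomial Algorithm for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that solves a monotone linear complementarity problem of order $n$ with real data exactly, or shows that it has no solution, in $n^{O(\log n)}$ arithmetic operations and comparisons. The bound does not depend on the data, and neither strict feasibility nor strict complementarity is assumed. Linear and convex quadratic programming are special cases. For integer data, all numbers can be kept of length polynomial in the length of the input.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, the linear complementarity problem asks for vectors $x$ and $y$ with

$$y=Mx+h,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

It is *monotone* if $v^TMv\ge0$ for all $v$. Symmetry of $M$ is not required. The optimality conditions of linear and convex quadratic programs are of this kind.

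Wright's infeasible-interior-point algorithm [22] has two guarantees when a strictly complementary solution exists. From a sufficiently large starting point with gap $\mu_0$, it reaches gap $\epsilon$ in $O(n^2\log(\mu_0/\epsilon))$ iterations. It also converges superlinearly once the gap is below a threshold, which depends on the smallest positive component of a solution. Neither guarantee bounds the work needed for an exact solution in terms of $n$ alone.

Whether a polynomial bound of that kind exists for linear programming is Smale's ninth problem [19]. Tardos [20] and Vavasis and Ye [21] removed the dependence on all data except the constraint matrix. Strongly polynomial algorithms are known for special classes (see [9]), but the fastest general methods still depend on the magnitudes of the data [13]. Following the central path cannot remove this dependence: the worst-case number of iterations is exponential in the dimension [2, 3, 4]. The best general bounds known to us that depend only on the dimension are $\exp(\tilde O(\sqrt n))$, for the randomized algorithms of Kalai [14], Matoušek, Sharir, and Welzl [17], and Gärtner [11]. The deterministic bounds are exponential.

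In this paper we prove the following result. An *operation* is an addition, subtraction, multiplication, division, or comparison of real numbers. Roots, logarithms, and rounding are not available.

**Theorem 1.1** *There is a deterministic algorithm that, for every monotone problem (1) with real data and $n\ge2$, returns a solution or correctly reports that none exists, using $n^{O(\log n)}$ operations. For integer data, the same bound can be attained with all numbers of length polynomial in the length of the input.*

The bound is not polynomial, so Smale's problem is not settled. The constants are large, and the algorithm is not meant for practical use.

Our starting point is the monotonicity inequality behind Lemmas 3.2 and 5.2 of [22], which bounds $x^Ty^*+y^Tx^*$ for an approximate solution $(x,y)$ and an exact one $(x^*,y^*)$. It shows that the *largest* components of a solution can be classified as $x$-components or $y$-components at low accuracy, however ill conditioned the problem is. Which components are largest depends on a diagonal scaling, and we are free to choose that scaling. A recursive search over scalings turns information about the largest components into information about all of them.

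The cost of this search still depends on the range of magnitudes. To remove the dependence, we show that the magnitudes of all tableau entries are generated, up to a factor of two, by $O(n^3)$ of them. The algorithm discovers generators as it goes, and codes their logarithms by integers with $n^{O(1)}$ bits.

Several ingredients come from elsewhere. Quasi-polynomial algorithms for games were announced in 2026 by Soleymani and Farina and by OpenAI (see [16, Section 1.2]), following those for parity games [7, 18]. From our recollection of OpenAI's mean-payoff algorithm we take the plan of the recursion: two weights per index, one call at half width with unchanged weights, and a reweighting that increases their product. We have not been able to consult those manuscripts and claim no priority for the recursion. Our problem gives only one joint maximum over both kinds of component, and the version needed for this case is proved in full. Transfers in the opposite direction, from linear programming to games, appear in [1]. We also use rescaling in the spirit of Chubanov [8], the pivoting idea of Bunch and Parlett [6], the homogenization of Andersen and Ye [5], and the decomposition of Frank and Tardos [10].

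Section 2 states the algorithm, and Section 3 analyzes its polynomial subroutines. The recursive search is treated in Section 4 and the number of restarts in Section 5. Section 6 proves Theorem 1.1.

Logarithms are to base 2, $\|\cdot\|$ is the maximum norm, and $e$ is the vector of ones. Absolute values and inequalities are componentwise. *Polynomial cost* means $n^{O(1)}$ operations.

We call a number *explicit* if it is stored as a formal sum $\sum_j c_j\log t_j$, where the $t_j>0$ have been computed, the $c_j$ are rational, and the number of terms and the lengths of the $c_j$ are $n^{O(1)}$. Its sign can be found at polynomial cost: clear denominators, form $\prod_j t_j^{c_j}$ by repeated squaring, and compare with 1. All logarithms in the algorithm are handled in this way.

## 2 The Algorithm

A sign vector $\sigma\in\{\pm1\}^n$ *agrees* with a nonnegative complementary pair $(x,y)$ at index $i$ if $x_i>0$ implies $\sigma_i=1$ and $y_i>0$ implies $\sigma_i=-1$. The main task is to find a sign vector that agrees with every solution of (1) at every index. We use the constants

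$$\Gamma=81^n,\qquad K=2^{6n},\qquad T=2n\Gamma+3,\qquad \varepsilon=\frac1{64nK^2T^2},$$

$$\Lambda=\lceil\log((n+1)/\varepsilon^2)\rceil,\qquad r=8n^3+\Lambda,\qquad R=24n^2r.$$

If $M_{JJ}$ is nonsingular, exchanging $x_i$ and $y_i$ for $i\in J$ turns the equations of (1) into an equivalent *tableau*

$$y'=Gx'+f.$$

The exchange preserves $x^Ty$, so $G$ is positive semidefinite. By Cramer's rule, the entries of $G$ and $f$ are, up to sign, ratios of $n\times n$ minors of $[I,\ M,\ h]$.

A vector $\zeta\in\mathbb R^n$ defines the *scaled variables* $2^{-\zeta_i}x_i$ and $2^{\zeta_i}y_i$. In these variables the tableau has data $\tilde G=UGU$ and $\tilde f=Uf$, where $U$ is diagonal, with $U_{ii}=2^{-\zeta_i}$ for $i\in J$ and $U_{ii}=2^{\zeta_i}$ otherwise. The first procedure classifies the components that are largest after scaling.

**Local step calculation:** Given $\zeta$ with explicit entries,

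1. Start with $J=\emptyset$. While the largest $|\tilde G_{ij}|$ with $i,j\notin J$ has a value $\mu>1$, pivot as follows. If $\max(\tilde G_{ii},\tilde G_{jj})\ge\mu/4$, add to $J$ an index attaining this maximum. Otherwise add both $i$ and $j$.
2. Let $b=\tilde f/\|\tilde f\|$, or $b=0$ if $f=0$, and define
$$\varphi(v,\tau)=\max\Big\{0,\ \ \frac{v^T\tilde Gv}{\tau}+b^Tv,\ \ \max_j\,-(\tilde Gv+\tau b)_j\Big\}.$$
3. For each $i$, estimate to within $\varepsilon$ the minimum of $\varphi$ subject to
$$0\le v\le e,\qquad v_i\ge1/K,\qquad \varepsilon\le\tau\le T. \tag{2}$$
Select the variable $x_i'$ if the estimate is at most $4nT\varepsilon$, and $y_i'$ otherwise.
4. Return the tableau and the vector $\sigma$ with $\sigma_i=1$ if the selected variable is $x_i$, and $\sigma_i=-1$ if it is $y_i$.

The second procedure chooses where local steps are taken. It makes *queries* at rational vectors $z$, each answered by a sign vector. It carries positive weights $a(i,s)$ for $1\le i\le n$ and $s=\pm1$. For a sign vector $\sigma$, the reweighting $a^\sigma$ is defined by

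$$a^\sigma(i,\sigma_i)=\tfrac89\,a(i,\sigma_i),\qquad a^\sigma(i,-\sigma_i)=\tfrac43\,a(i,-\sigma_i). \tag{3}$$

We take $\operatorname{sign}0=1$.

**Search$(z,g,a)$:**

1. If $g\le1$, query $z$ and return the answer.
2. If $a(i,1)\,a(i,-1)>1$ for all $i$, return for each $i$ a sign of least weight.
3. Set $\hat z\leftarrow z$ and repeat 512 times:
$$\hat z\leftarrow\hat z+\frac g{128}\,\mathrm{Search}\big(\hat z,\ g/64,\ a^{\operatorname{sign}(z-\hat z)}\big).$$
4. Set $\sigma'\leftarrow\mathrm{Search}(\hat z,g/2,a)$ and then $\sigma''\leftarrow\mathrm{Search}(z,g,a^{\sigma'})$.
5. Return $\sigma$, where $\sigma_i=\operatorname{sign}(\hat z_i-z_i)$ if $|\hat z_i-z_i|>2g$, and $\sigma_i=\sigma_i''$ otherwise.

The third procedure relates the short rational numbers used by Search to the magnitudes in the problem.

**Coding calculation:** Given positive numbers $\gamma_0=2,\gamma_1,\dots,\gamma_k$, set $\rho\leftarrow\ell=(\log\gamma_0,\dots,\log\gamma_k)$ and $Q=2^{(k+1)^2}(2R)^{k+1}$. For $j=1,2,\dots$, as long as $\rho\ne0$,

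1. Find an integer $C_j\in[1,Q]$ and an integer vector $q^j$ with $\big\|C_j\rho/\|\rho\|-q^j\big\|\le1/R$.
2. Set $\theta_j\leftarrow\|\rho\|/C_j$ and $\rho\leftarrow\rho-\theta_jq^j$.

Let $m$ be the number of rounds. Define integers $\omega_m=2n+1$ and $\omega_j=RC_{j+1}\omega_{j+1}$ for $j<m$. For $d\in\mathbb Z^m$ and $s\ge0$, write

$$\theta(d)=\sum_jd_j\theta_j,\qquad\omega(d)=\sum_jd_j\omega_j,\qquad\mathcal B(s)=\{d\in\mathbb Z^m:|d_j|\le sC_j\text{ for all }j\}.$$

The integer $\omega(d)$ serves as a code for the real number $\theta(d)$. A number $t\neq0$ is *covered* if $\log|t|$ is within 1 of $\theta(d)$ for some $d\in\mathcal B(r)$. A vector $\zeta$ is a *decoding* of $z$ if

$$sz_i-s'z_j\le\omega(d)+1\quad\Longrightarrow\quad s\zeta_i-s'\zeta_j\le\theta(d) \tag{4}$$

for all indices $i,j$, all signs $s,s'$, and all $d\in\mathcal B(6nr)$.

**Main algorithm:** Start with the list consisting of $\gamma_0=2$.

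1. Do the coding calculation for the current list. Let $D$ be the least power of 2 with $D\ge2\max\{\omega(d):d\in\mathcal B(3nr)\}$.
2. Call Search$(0,D,a)$ with all weights equal to $1/n$. Answer each query $z$ by a local step at a decoding of $z$.
3. As soon as a returned tableau has a nonzero entry of $G$ or $f$ that is not covered, append its absolute value to the list and restart from step 1.
4. If the call finishes without a restart, output its sign vector.

## 3 Technical Results

We begin with the local step.

**Lemma 3.1** *The local step is well defined and has polynomial cost. The entries of its final matrix $\tilde G$ have absolute value at most $\Gamma$.*

*Proof.* Let $P$ be the scaled pivot block. If $P$ has order 1, then $0<P^{-1}\le4/\mu$.If $P$ has order 2, semidefiniteness gives $|\tilde G_{ij}+\tilde G_{ji}|\le\tilde G_{ii}+\tilde G_{jj}<\mu/2$. Hence $\tilde G_{ij}\tilde G_{ji}\le-\mu^2/2$ and $\det P\ge\mu^2/2$. In both cases, the absolute values of the entries of $P^{-1}$ sum to at most $8/\mu$.

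With the pivot indices listed first, the pivot performs the replacement

$$\begin{bmatrix}P&A\\B&E\end{bmatrix}\longmapsto\begin{bmatrix}P^{-1}&-P^{-1}A\\BP^{-1}&E-BP^{-1}A\end{bmatrix}.$$

Suppose that entries with exactly one index in $J$ are bounded by $\beta\ge1$, and those with both indices in $J$ by $\beta^2$. The remaining entries are bounded by $\mu$. The formula shows that, for the enlarged $J$, the first two bounds can be taken as $9\beta$ and $9\beta^2\le(9\beta)^2$. There are at most $n$ pivots, and at termination the entries with no index in $J$ are bounded by 1. This proves the bound $\Gamma$.

We store the unscaled tableau. Every test on scaled entries is then a sign test on an explicit number. In particular, bisection gives $O(n)$-bit approximations to $\tilde G$ and $b$. After adding a small multiple of $I$ to restore semidefiniteness, we obtain a convex function with rational data that is within $\varepsilon/2$ of $\varphi$ on the box (2). Its subgradients there are of size $2^{O(n)}$, so the ellipsoid method [12] finds its minimum value to within $\varepsilon/2$ at polynomial cost. ∎

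The local step also works for vectors that satisfy the tableau only approximately. We call $(x,y,t)\ge0$ a *near-solution* of a tableau if $x^Ty=0$, $(x,y)\ne0$, and

$$|y'-Gx'-tf|\le\varepsilon^2\big(y'+|G|x'+t|f|\big),\qquad f^Tx'\le\varepsilon^2|f|^Tx'. \tag{5}$$

A nonzero solution of (1), with $t=1$, is a near-solution of every tableau, because it satisfies

$$y'-Gx'-f=0,\qquad f^Tx'=-x'^TGx'\le0. \tag{6}$$

**Lemma 3.2** *Let $(x,y,t)$ be a near-solution of the tableau returned by a local step. The returned sign vector agrees with $(x,y)$ at every index that has a scaled component at least $1/K$ times the largest scaled component of $(x,y)$.*

*Proof.* Let $\alpha$ be the largest scaled component. Divide the scaled versions of $x'$ and $y'$ by $\alpha$ to obtain $\bar x,\bar y\in[0,1]^n$, and put $\bar\tau=t\|\tilde f\|/\alpha$. Then (5) holds for $(\bar x,\bar y,\bar\tau)$ with data $(\tilde G,b)$.

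If $b=0$, then $\bar\tau=0$. Otherwise, a row with $|b_j|=1$ gives $\bar\tau\le2(1+n\Gamma)=T-1$. Consequently

$$\|\bar y-\tilde G\bar x-\bar\tau b\|\le2T\varepsilon^2\le\varepsilon,\qquad b^T\bar x\le n\varepsilon^2.$$

Set $\tau=\bar\tau+\varepsilon\in[\varepsilon,T]$ and $u=\tilde G\bar x+\tau b$. Since $\bar x^T\bar y=0$,

$$\|u-\bar y\|\le2\varepsilon,\qquad\bar x^Tu\le2nT\varepsilon^2+n\varepsilon^3\le3nT\varepsilon^2.$$

The second term in the definition of $\varphi(\bar x,\tau)$ equals $\bar x^Tu/\tau$, so

$$\bar\varphi:=\varphi(\bar x,\tau)\le3nT\varepsilon.$$

If $\bar x_i\ge1/K$, then $(\bar x,\tau)$ satisfies (2). The estimate is therefore at most $4nT\varepsilon$, and $x_i'$ is selected.

Suppose instead that $\bar y_i\ge1/K$, so that $u_i\ge1/(2K)$. Take any $(v,\tau')$ satisfying (2), and put $u'=\tilde Gv+\tau'b$ and $\varphi'=\varphi(v,\tau')$. Monotonicity gives

$$(\bar x/\tau-v/\tau')^T(u/\tau-u'/\tau')\ge0.$$

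Multiplying by $\tau\tau'$, we obtain

$$\bar x^Tu'+v^Tu\le\tau'\,\frac{\bar x^Tu}{\tau}+\tau\,\frac{v^Tu'}{\tau'}\le T(\bar\varphi+\varphi').$$

Now $u\ge-\bar\varphi e$ and $u'\ge-\varphi'e$, and so

$$\frac1{2K^2}\le v_iu_i\le(T+n)(\bar\varphi+\varphi')\le2T(\bar\varphi+\varphi').$$

By the definition of $\varepsilon$, this says that $\bar\varphi+\varphi'\ge16nT\varepsilon$. Hence $\varphi'\ge13nT\varepsilon$ throughout the box, and $y_i'$ is selected. ∎

The next two lemmas concern the coding.

**Lemma 3.3** *Suppose $k\le8n^3$. Then:*

*(i) the coding calculation has polynomial cost, the $\theta_j$ are explicit, and $\log D=n^{O(1)}$;*

*(ii) for every integer vector $c$, we have $c^T\ell=\theta(d)$ for some $d\in\mathcal B(\|c\|_1)$;*

*(iii) for nonzero $d\in\mathcal B(R/2)$, both $\theta(d)$ and $\omega(d)$ have the sign of the first nonzero entry of $d$;*

*(iv) testing whether a number is covered has polynomial cost.*

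*Proof.* For rational $\alpha\in\mathbb Q^{k+1}$ and $0<\delta<1$, the algorithm of [15, Proposition 1.39] finds in polynomial time a positive integer $C\le2^{(k+1)^2}\delta^{-(k+1)}$ and an integer vector $q$ with $\|C\alpha-q\|\le\delta$. To carry out step 1, approximate $\rho/\|\rho\|$ to within $1/(2RQ)$ by bisection, and use this result with $\delta=1/(2R)$.

Because $1/R<1$, we have $\|q^j\|\le C_j$. For the same reason, zero entries of $\rho$ remain zero, and an entry of largest magnitude becomes zero. Hence $m\le k+1$.

Each round subtracts from every entry of $\rho$ a multiple $\pm q^j_i/C_j$ of the largest entry. Thus the entries remain rational combinations of those of $\ell$, with coefficients of length $O(m\log Q)$. Also $\log D=O(m\log(RQ))$. This proves (i).

Since $\ell=\sum_j\theta_jq^j$, part (ii) holds with $d_j=c^Tq^j$.

After round $j$ we have $\|\rho\|\le\theta_j/R$. Therefore $RC_{j+1}\theta_{j+1}\le\theta_j$, and in particular $\theta_{j+1}\le\theta_j/2$. For $d\in\mathcal B(R/2)$, it follows that

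$$\sum_{l>j}|d_l|\theta_l\le\tfrac12\sum_{l>j}\theta_{l-1}<\theta_j.$$

The same inequalities hold for the $\omega_j$, which proves (iii).

By (iii), $\theta$ is increasing on $\mathcal B(r)$ in the lexicographic order. This set has $2^{n^{O(1)}}$ elements, so binary search proves (iv). ∎

**Lemma 3.4** *If $k\le8n^3$, every rational vector $z$ of length $n^{O(1)}$ has a decoding with explicit entries that can be found at polynomial cost.*

*Proof.* Introduce $2n$ nodes $\alpha=(i,s)$, and write $Z_\alpha=sz_i$ and $-\alpha=(i,-s)$. For each ordered pair of nodes, let $d^{\alpha\beta}$ be the lexicographically least $d\in\mathcal B(6nr)$ with $Z_\alpha-Z_\beta\le\omega(d)+1$, if there is one. It can be found by binary search. Consider the difference constraints

$$E_\alpha-E_\beta\le\theta(d^{\alpha\beta}).$$

Let $d$ be the sum of the $d^{\alpha\beta}$ around a simple cycle. Then $d\in\mathcal B(12n^2r)=\mathcal B(R/2)$ and $\omega(d)\ge-2n$. Since $\omega(d)$ is a multiple of $2n+1$, it is nonnegative. By Lemma 3.3(iii), so is $\theta(d)$. There is thus no negative cycle, and the Bellman–Ford algorithm finds a solution with explicit entries.

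Put $\zeta_i=(E_{(i,1)}-E_{(i,-1)})/2$. For $\alpha=(i,s)$ and $\beta=(j,s')$, the symmetry $d^{\alpha\beta}=d^{-\beta,-\alpha}$ gives

$$s\zeta_i-s'\zeta_j=\tfrac12(E_\alpha-E_\beta)+\tfrac12(E_{-\beta}-E_{-\alpha})\le\theta(d^{\alpha\beta}).$$

Any $d$ that satisfies the premise of (4) is lexicographically at least $d^{\alpha\beta}$. Hence $\theta(d^{\alpha\beta})\le\theta(d)$, and (4) follows. ∎

## 4 Cost and Correctness of the Search

This section does not use the complementarity problem.

**Lemma 4.1** *Let $D\ge4$ be a power of 2. With initial weights $1/n$, the call* Search$(0,D,a)$ *generates $(\log D)^{O(\log n)}$ calls, whatever the answers to its queries. Every query satisfies $64z\in\mathbb Z^n$ and $\|z\|\le8D$.*

*Proof.* Each reweighting multiplies every product $a(i,1)a(i,-1)$ by $32/27$. A call whose weights have been changed $\lambda=\lfloor\log_{32/27}n^2\rfloor+1$ times therefore returns in step 1 or 2.

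A call that reaches step 3 has 513 children with changed weights, and one child with the same weights and half the value of $g$. Following children of the latter kind gives a chain of at most $1+\log D$ calls. The total is therefore at most $(514(1+\log D))^{\lambda+1}$.

Moves are made only when $g\ge2$, and $g$ is a power of 2, so all moves are multiples of $1/64$. A child's vector differs from its parent's by at most $4g$, and it differs only if $g$ is at least halved. Hence $\|z\|\le8D$. ∎

Now fix signs $\sigma^*\in\{\pm1\}^n$ and numbers $p_i\in\mathbb R\cup\{-\infty\}$, not all $-\infty$. They are unknown to the procedure. Define

$$H_i(z)=p_i-\sigma_i^*z_i,\qquad\bar H(z)=\max_iH_i(z),\qquad P(z,g)=\{i:\bar H(z)-H_i(z)\le g\}.$$

We call $H_i$ the *height* of index $i$, and $\bar H-H_i$ its *depth*. In the application, heights represent logarithms of scaled components.

A sign vector is *correct on* a set $S$ if it equals $\sigma^*$ there. The *mass* of $S$ is $a(S)=\sum_{i\in S}a(i,\sigma_i^*)$.

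**Theorem 4.2** *Suppose that every query $z'$ made during* Search$(z,g,a)$ *receives an answer that is correct on $P(z',1)$. If $a(P(z,16g))\le1$, then the returned vector is correct on $P(z,g)$.*

*Proof.* We use induction on the tree of calls. A return in step 1 is correct by hypothesis. In step 2, each $i\in P(z,g)$ has $a(i,\sigma_i^*)\le1$, and hence $a(i,-\sigma_i^*)>1$. The sign of least weight is therefore correct.

Otherwise, put $E=P(z,16g)$ and $s=g/128$. Throughout step 3 we have $\|\hat z-z\|\le4g$, so depths at $\hat z$ and $z$ differ by at most $8g$. Thus

$$P(\hat z,8g)\subset E. \tag{7}$$

Call a move in step 3 *good* if its sign vector is correct on $P(\hat z,2s)$. A good move lowers by $s$ all heights of depth at most $2s$, and it raises the other heights by at most $s$. It therefore lowers $\bar H$ by exactly $s$. Since no height falls by more than $s$, a good move increases no depth.

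By the induction hypothesis, a move is good if $P(\hat z,g/4)$ has mass at most 1 for the weights $a^{\operatorname{sign}(z-\hat z)}$. Each of the following conditions is sufficient for this:

$$a(P(\hat z,g/4))\le\tfrac34, \tag{8}$$

$$\bar H(\hat z)>\bar H(z)+g/4. \tag{9}$$

For (8), note that reweighting multiplies masses by at most $4/3$. Under (9), every $i\in P(\hat z,g/4)$ satisfies

$$\sigma_i^*(z_i-\hat z_i)=H_i(\hat z)-H_i(z)>0.$$

Then $\operatorname{sign}(z-\hat z)$ is correct on this whole set, whose reweighted mass is at most $8/9$ by (7).

Since (9) forces $\bar H$ to decrease, we always have $\bar H(\hat z)\le\bar H(z)+g/4+s$. For $i\in P(z,g)$, it follows that

$$\sigma_i^*(\hat z_i-z_i)=H_i(z)-H_i(\hat z)\ge\bar H(z)-g-\bar H(\hat z)>-2g. \tag{10}$$

So whenever step 5 uses the displacement $\hat z_i-z_i$ for such an index, it returns the correct sign. We now distinguish two cases.

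*Case 1: (8) holds before every move.* All moves are good, so finally $\bar H(\hat z)=\bar H(z)-4g$. By (10), $\sigma_i^*(\hat z_i-z_i)\ge3g$ for all $i\in P(z,g)$. Step 5 uses the displacement for all these indices, and the result is correct.

*Case 2: (8) fails before some move.* Consider the last such move. Just before it, a set of mass greater than $3/4$ has depth at most $g/4$. That move increases depths by at most $2s\le g/4$, and all later moves are good. The final $\hat z$ therefore satisfies

$$a(P(\hat z,g/2))>\tfrac34.$$

By (7) and induction, $\sigma'$ is correct on $P(\hat z,g/2)$, which is a subset of $E$. From (3),

$$a^{\sigma'}(E)\le\tfrac43a(E)-\tfrac49a(P(\hat z,g/2))<\tfrac43-\tfrac13=1.$$

By induction again, $\sigma''$ is correct on $P(z,g)$. Both alternatives in step 5 are then correct on this set. ∎

## 5 A Bound on the Number of Restarts

There may be exponentially many tableaux, but their entries are rational functions of only $n^2+n$ variables. This limits the number of independent magnitudes among them. The next result is a quantitative counterpart of the fact that the rational rank of a valuation is bounded by the transcendence degree. Its proof uses the pigeonhole argument of Siegel's lemma.

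**Theorem 5.1** *The main algorithm restarts fewer than $8n^3$ times.*

*Proof.* Suppose that $t=8n^3$ numbers $\gamma_1,\dots,\gamma_t$ are appended. For $I\subset\{1,\dots,t\}$, let $\pi_I=\prod_{i\in I}\gamma_i$.

Take $I\ne I'$, and let $j$ be the largest index that belongs to just one of them. Then

$$|\log\pi_I-\log\pi_{I'}|=\Big|\log\gamma_j-\sum_{1\le i<j}c_i\log\gamma_i\Big|$$

for some $c_i\in\{0,\pm1\}$. Here $\|c\|_1\le r$, and $\gamma_j$ was not covered when it was appended. By Lemma 3.3(ii), the right-hand side exceeds 1. Thus any two of the $\pi_I$ differ by a factor greater than 2. In any nonempty collection of them, the largest exceeds the sum of the others. Hence

$$\sum_I\kappa_I\pi_I\ne0\qquad\text{whenever the }\kappa_I\in\{0,\pm1\}\text{ are not all zero.} \tag{11}$$

Write $\gamma_i=|\Delta_i/\Delta_i'|$, where $\Delta_i$ and $\Delta_i'$ are $n\times n$ minors of $[I,\ M,\ h]$. Regard the entries of $M$ and $h$ as indeterminates, and define the $2^t$ integer polynomials

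$$F_I=\prod_{i\in I}\Delta_i\prod_{i\notin I}\Delta_i'.$$

Each has degree at most $t$ in every variable, and coefficients bounded by $(n!)^t$. The logarithm of the number of different polynomials obtainable by summing a subfamily is therefore at most

$$(t+1)^{n^2+n}\log\big(2^{t+1}(n!)^t+1\big)\le(t+1)^{n^2+n+2}\le(9n^3)^{2n^2}<2^t.$$

The last inequality holds because $9n^3<16^n$ for $n\ge2$.

There are $2^{2^t}$ subfamilies, so two of them have the same sum. This gives a polynomial identity $\sum_I\kappa_IF_I=0$, with the $\kappa_I\in\{0,\pm1\}$ not all zero. Evaluate it at the data and divide by $\prod_i\Delta_i'\ne0$. The result is $\sum_I\pm\kappa_I\pi_I=0$, which contradicts (11). ∎

## 6 Quasi-Polynomial Complexity

The components of a solution need not be covered, even after the last restart. We therefore replace the solution by a vector with the same support whose components can be coded. This vector is needed only in the analysis.

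**Lemma 6.1** *Consider the last pass of the main algorithm, and let $(x^*,y^*)\ne0$ solve (1). There is a vector $w=(x,y,t)\ge0$, with the same support as $w^*=(x^*,y^*,1)$, such that:*

*(i) $w$ is a near-solution of every tableau returned in that pass;*

*(ii) for each $j$ in the support, $|\log w_j-\theta(d^j)|\le3n$ for some $d^j\in\mathcal B(3nr)$.*

*Proof.* Let $S$ be the support of $w^*$, so that $|S|\le n+1$. For each returned tableau, write the relations (6) as inequalities $c^Tw^*\le0$, using two inequalities for each equation. Every nonzero coefficient $c_j$ is covered, since the pass did not restart.

We construct a system of difference constraints in unknowns $\xi_j$, $j\in S$. For each $c$ that is not zero on $S$, choose $l\in S$ to maximize $|c_l|w_l^*$. For each $j\in S$ with $c_j\ne0$, let

$$\eta=\log\frac{|c_j|w_j^*}{|c_l|w_l^*}\le0,$$

and impose

$$\begin{aligned}\xi_j-\xi_l&=\log|c_l|-\log|c_j|+\eta&&\text{if }\eta\ge-\Lambda,\\ \xi_j-\xi_l&\le\log|c_l|-\log|c_j|-\Lambda&&\text{if }\eta<-\Lambda.\end{aligned}$$

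The system is satisfied by $\xi_j=\log w_j^*$. By the shortest-path construction, it also has a solution in which each $\xi_j$ is a signed sum of at most $n$ right-hand sides.

Since $\log\gamma_0=1$, Lemma 3.3(ii) shows that every integer in $[-\Lambda,0]$ belongs to $\theta(\mathcal B(r))$. Each right-hand side is therefore within 3 of an element of $\theta(\mathcal B(3r))$. Setting $w_j=2^{\xi_j}$ on $S$ and $w_j=0$ elsewhere gives (ii).

For each $c$ as above, compare the normalized terms $c_jw_j/(|c_l|w_l)$ and $c_jw_j^*/(|c_l|w_l^*)$. Either they are equal, or they have the same sign and both have magnitude at most $2^{-\Lambda}$. Hence

$$\frac{c^Tw}{|c_l|w_l}\le\frac{c^Tw^*}{|c_l|w_l^*}+(n+1)2^{-\Lambda}\le\varepsilon^2.$$

It follows that $c^Tw\le\varepsilon^2|c|^Tw$. This is trivially true as well if $c$ vanishes on $S$. These are the inequalities (5). Complementarity is inherited from the support, so (i) holds. ∎

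**Theorem 6.2** *For a monotone problem with real data, the main algorithm stops after $n^{O(\log n)}$ operations. Its output agrees at every index with every solution of (1).*

*Proof.* By Theorem 5.1, there are at most $8n^3$ passes. By Lemmas 3.3 and 4.1, each makes $n^{O(\log n)}$ calls. By Lemmas 3.1, 3.3, and 3.4, the work in each call, apart from its recursive calls, has polynomial cost.

For correctness, the zero solution imposes no condition. Take any nonzero solution, and let $(x,y,t)$ be the vector from Lemma 6.1. Choose $\sigma^*$ to agree with $(x,y)$ at every index. If $x_i+y_i>0$, let $d^i$ be the vector associated with that positive component, and put $p_i=\omega(d^i)$. Otherwise put $p_i=-\infty$.

Let $z$ be a query of the last pass, $\zeta$ its decoding, and $i\in P(z,1)$. For each $j$ with $p_j$ finite, the inequality $H_i(z)\ge H_j(z)-1$ reads

$$\sigma_i^*z_i-\sigma_j^*z_j\le\omega(d^i-d^j)+1.$$

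Since $d^i-d^j\in\mathcal B(6nr)$, property (4) gives

$$\theta(d^i)-\sigma_i^*\zeta_i\ge\theta(d^j)-\sigma_j^*\zeta_j.$$

By Lemma 6.1(ii), the two sides are within $3n$ of the logarithms of the positive scaled components with indices $i$ and $j$, respectively. Component $i$ is therefore at least $2^{-6n}=1/K$ times the largest. By Lemmas 6.1(i) and 3.2, the answer to the query is correct at $i$.

Theorem 4.2 now applies, because every set has initial mass at most 1. The output is correct on $P(0,D)$. By the choice of $D$, this set contains every index with $p_i$ finite. Since $(x,y)$ has the same support as the chosen solution, the result follows. ∎

It remains to recover a solution from the signs and to bound the lengths of the numbers.

*Proof of Theorem 1.1.* We first show that the main algorithm decides the feasibility of a system $Aw=c$, $w\ge0$. Define

$$B=\begin{bmatrix}A&-c\\-A&c\end{bmatrix},\qquad\bar M=\begin{bmatrix}0&-B^T\\B&0\end{bmatrix}.$$

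Apply the algorithm to the monotone problem with data $(\bar M,0)$, and let $i$ be the index corresponding to the last column of $B$.

If $w$ is feasible, then $x=(w,1,0)$, $y=0$ is a solution with $x_i>0$. If the system is infeasible, Farkas' lemma gives $u$ with $A^Tu\le0$ and $c^Tu>0$. Write $u=u^+-u^-$ with $u^\pm\ge0$. Then $x=(0,0,u^+,u^-)$ gives a solution with $y_i=c^Tu>0$. By Theorem 6.2, the sign $\sigma_i$ decides feasibility.

Now apply the main algorithm to (1). By Theorem 6.2, the solution set is exactly the polyhedron

$$y=Mx+h,\qquad(x,y)\ge0,\qquad y_i=0\text{ if }\sigma_i=1,\qquad x_i=0\text{ if }\sigma_i=-1.$$

Test it for feasibility, and report that there is no solution if it is empty. Otherwise go through its variables in turn, fixing each at zero if the system stays feasible.

At the end, every unfixed variable is positive at every remaining point. The remaining equations then have a unique solution, since a nonzero null direction, taken with a suitable sign, would drive an unfixed variable to zero. Gaussian elimination finds this solution. We have used $O(n)$ runs on problems of order $O(n)$, which proves the bound for real data.

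Finally, suppose that the data are integers of at most $L$ bits. Compute each tableau from the original data by fraction-free elimination [12]. The only possibly long numbers are then the products formed in sign tests. They have at most $2^{\psi(n)}L$ bits, for a fixed polynomial $\psi$.

Before starting, square the number 2 repeatedly, at most $\psi(n)$ times, stopping when it exceeds the absolute values of all the data. If this never happens, then $L\ge2^{\psi(n)}$. The products then have at most $L^2$ bits, and we run the algorithm as stated.

Otherwise $\log L=n^{O(1)}$, and we know $L$ to within a constant factor. In this case, omit the coding and the restarts, take $\zeta=z$, and let $D=n^{O(1)}L$ be a sufficiently large power of 2.

To see that this variant is correct, note that the solutions with a given support are described by linear equations and strict linear inequalities. If there are any, there is a rational one of length $n^{O(1)}L$ [12]. For such a nonzero solution, put $p_i=\log(x_i+y_i)$. Lemma 3.2 shows directly that every answer is correct on $P(z,1)$. Theorem 4.2 then gives the conclusion of Theorem 6.2.

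By Lemma 4.1, the number of calls is $(\log D)^{O(\log n)}=n^{O(\log n)}$. The same lemma gives $64z\in\mathbb Z^n$ and $\|z\|\le8D$. Each sign test therefore involves only bounded powers of numbers of polynomial length, and a power of 2 with exponent $O(D)$. All numbers have polynomial length. ∎

**Corollary 6.3** *A linear or convex quadratic program with real data, having $N$ variables and linear constraints in total, can be solved exactly, or shown to be infeasible or unbounded, in $N^{O(\log N)}$ operations.*

*Proof.* Split free variables and replace equations by pairs of inequalities. The optimality conditions then form a monotone problem (1) of order $O(N)$. If it has no solution, the program is infeasible or unbounded, because a feasible convex quadratic program that is bounded below attains its minimum. One feasibility test distinguishes the two cases. ∎
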